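\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zs}{\zeta_{\mathrm{s}}}
\newcommand{\za}{\zeta_{\mathrm{a}}}
\newcommand{\zc}{\zeta_{\mathrm{c}}}
\newcommand{\zo}{\zeta_{\mathrm{o}}}
\newcommand{\sigc}{\sigma_{\mathrm{c}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\convh}{convh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Configuration-Constrained Tube MPC for Tracking\\ with an Adaptive Contraction Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

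\begin{document}
\maketitle

\begin{abstract}
This paper presents a tube-based Model Predictive Control (MPC) scheme for reference tracking with linear systems under additive and multiplicative uncertainty. The controller solves one convex program per step and stores one scalar. We assume that the parameters of the admissible invariant polytopes are bounded and that one of these polytopes is strictly contractive. For every horizon, every convex cost and every eventually constant reference, the tube then converges to the optimal invariant sets, even if they touch the constraints. If the cost is quadratic, and either it is strictly convex or the constraints are polyhedral, convergence is exponential. In that case we also bound the asymptotic error for references with bounded increments. One example shows that the existing tracking formulation can fail to converge under its stated assumptions. A second shows that no memoryless controller can provide our guarantees in general, and that our error bound has the optimal worst-case order.
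\end{abstract}

\section{Introduction}
Tube MPC controls a constrained uncertain system by predicting a sequence of sets that contains all of its possible trajectories. The available methods differ in how these sets are parameterized, with rigid~\cite{Mayne} and homothetic~\cite{Langson} tubes as classical choices. Configuration-Constrained Tube MPC (CCTMPC)~\cite{CCTMPC} optimizes the facet offsets and the vertex inputs of polytopes, and it remains convex under multiplicative uncertainty.

Changing set points are commonly handled by optimizing an artificial reference online~\cite{Limon}. Badalamenti, Mulagaleti, Bemporad, Houska and Villanueva~\cite{Tracking} brought this idea to CCTMPC, where the artificial reference is a robust control invariant (RCI) set. Their Theorem~1 gives a terminal descent condition when the stage weight $Q$, the terminal weight $P$ and a factor $\gamma\in[0,1)$ satisfy $Q+\gamma^2P\preceq P$. Their Corollary~1 asserts recursive feasibility and, for a strictly convex cost, convergence to the optimal RCI set. The descent condition makes the tube approach the artificial set. However, it does not make the artificial set approach the optimal one.

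For nominal systems, this second step follows from local controllability or stabilizability at references strictly inside the constraints, and it yields exponential stability~\cite{Koehler}. For CCTMPC, the strongest result known to us is~\cite[Theorem~2]{Periodic}, which treats periodic operation. It proves convergence, without a rate, for a strictly convex cost. It also requires a polytope that contracts at the rate $\gamma$ of the terminal constraint, and it assumes that the optimal tube and the artificial tubes computed at all feasible states satisfy the state, input and configuration constraints strictly. The schemes in~\cite{Efficient,DC} regulate to a precomputed target.

\subsubsection*{Contribution}
We add one invariant set and one scalar controller state to the scheme of~\cite{Tracking}. Our standing assumption is that the RCI parameters are bounded and that one RCI polytope is strictly contractive, at a rate unrelated to $\gamma$. The results are as follows.
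\begin{itemize}
\item Theorem~\ref{thm:main} gives recursive feasibility for all references, and convergence to the optimal RCI sets for eventually constant ones. It covers every horizon, every $\gamma\in[0,1)$, every convex cost and, with a suitable initialization, every interior point of the feasible region of~\cite{Tracking}. The artificial and optimal sets may touch the constraints. The matrix inequality is relaxed to $Q\preceq2(1-\gamma)P$.
\item For a quadratic cost, with strict convexity or polyhedral constraints, convergence is exponential with an explicit rate. In this case Corollary~\ref{cor:moving} also treats references with increments of size $\nu$. The asymptotic error is $O((\nu+\varepsilon)\ln(2+\nu/\varepsilon))$, where $\varepsilon>0$ is a tolerance chosen by the user.
\item Proposition~\ref{prop:stall} is a counterexample to the convergence claim of~\cite[Corollary~1(ii)]{Tracking}. Proposition~\ref{prop:limits} shows, for a scalar system, that a controller state is necessary and that no deterministic causal controller avoids the logarithm above.
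\end{itemize}
Boundedness is not assumed in~\cite{Tracking,Periodic}, and we do not treat periodic tubes.

Several ingredients come from earlier work. The terminal step with factor $\gamma$ is that of~\cite{Tracking}. Contractive sets were used for tracking in~\cite{Blanchini}, and moving a reference as far as a safety margin allows is the principle of reference governors~\cite{Garone}. Terminal sets are rescaled online in~\cite{Simon,Koehler}. Perturbing the artificial reference towards the optimum is a standard proof step~\cite{Koehler}, and optimality conditions were used for stability analysis in~\cite{Primbs}. Error bounds for moving references were obtained in~\cite{DiCairano} from a precomputed invariant set. The new element here is a margin update, similar to a trust-region rule, that restores the margin whenever it blocks progress.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:scheme} contains the controller and its analysis, Section~\ref{sec:examples} the two examples, and Section~\ref{sec:conclusions} the conclusions.

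\textit{Notation}: We write $\norm{z}_Q^2=z^\top Qz$, and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. Distances and diameters refer to $\norm{\cdot}_\infty$.

\section{Tube Model Predictive Control}\label{sec:setting}
We work in the setting of~\cite{CCTMPC,Tracking} and recall the parts that the proofs need.

\subsection{Uncertain Linear Systems}
The system is
\begin{equation}\label{eq:system}
x^+=Ax+Bu+w,\qquad (A,B)\in\Delta,\quad w\in\mathcal W,
\end{equation}
where $\Delta=\convh\{(A_1,B_1),\dots,(A_p,B_p)\}$ and $\mathcal W$ is compact and convex. States and inputs must lie in closed convex sets $\mathcal X\subseteq\R^{n_x}$ and $\mathcal U\subseteq\R^{n_u}$.

\subsection{Configuration-constrained polytopic tubes}
Let $X(y)=\{x\mid Fx\le y\}$ for $y\in\R^m$. The matrices $E,V_1,\dots,V_v$ are such that $X(y)=\convh\{V_1y,\dots,V_vy\}$ whenever $Ey\le0$; see~\cite{CCTMPC} for their construction. A vector $u\in\R^{vn_u}$ assigns the input $U_ju$ to the vertex $V_jy$. We abbreviate $\zeta=(y,u)$, with matching subscripts and superscripts. With $d_l=\max_{w\in\mathcal W}F_lw$, define
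\[
\bS:=\left\{(\zeta,y^+)\ \middle|\
\begin{aligned}
&F(A_iV_jy+B_iU_ju)+d\le y^+,\quad Ey\le0,\\
&V_jy\in\mathcal X,\quad U_ju\in\mathcal U\quad\text{for all }i,j
\end{aligned}\right\}.
\]
Three properties follow directly from the definition.
\begin{itemize}
\item[(S1)] $\bS$ is closed and convex.
\item[(S2)] If $(\zeta,y^+)\in\bS$ and $\tilde y\ge y^+$, then $(\zeta,\tilde y)\in\bS$.
\item[(S3)] Let $(\zeta,y^+)\in\bS$ and $x=\sum_j\lambda_jV_jy$ with convex weights $\lambda_j$. Then $x\in\mathcal X$, the input $\sum_j\lambda_jU_ju$ lies in $\mathcal U$, and all resulting successors of $x$ lie in $X(y^+)$.
\end{itemize}

\subsection{Optimal robust control invariant sets}
The parameters of the RCI polytopes with \emph{contraction margin} $\sigma\ge0$ form the set
\[
\cZ(\sigma):=\{\zeta\mid(\zeta,y-\sigma\mathbf 1)\in\bS\},\qquad \cZ:=\cZ(0).
\]
These sets shrink as $\sigma$ grows, by (S2). By (S1),
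\begin{equation}\label{eq:mix}
(1-\theta)\cZ(\sigma)+\theta\cZ(\sigma')\subseteq\cZ\big((1-\theta)\sigma+\theta\sigma'\big),\qquad\theta\in[0,1].
\end{equation}

\begin{assumption}\label{ass:contractive}
The diameter of $\cZ$ is at most $R\in(0,\infty)$, and there exist $\sigc>0$ and $\zc\in\cZ(\sigc)$.
\end{assumption}

\begin{remark}
A point $\zc$ exists if and only if some tube with $(\zeta_k,y_{k+1})\in\bS$, $0\le k<n$, satisfies $y_n<y_0$. Indeed, the average $\bar\zeta$ of $\zeta_0,\dots,\zeta_{n-1}$ satisfies $(\bar\zeta,\bar y+(y_n-y_0)/n)\in\bS$, and the converse holds with $n=1$. Thus, without $\zc$, no tube starting at $y_0>y$ can converge to $y$. If $\cZ$ is unbounded, all sets $\cZ(\sigma)$ can be intersected with a box containing $\zc$. The proofs are unchanged, but optimality and feasibility then refer to that box.
\end{remark}

Throughout, $\ell(\zeta,r)$ is a real-valued cost that is convex in $\zeta$ for each reference $r$. Let $\mathcal C_{\rm o}(r)$ be its minimum over $\cZ$ and $\cZ_{\rm o}(r)$ the set of minimizers. We put
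\[
g(\zeta,r):=\ell(\zeta,r)-\mathcal C_{\rm o}(r),\qquad X_{\rm o}(r):=\bigcup_{\zeta\in\cZ_{\rm o}(r)}X(y).
\]
For a strictly convex cost, $X_{\rm o}(r)$ is the optimal RCI set of~\cite{Tracking}. Only the quantitative results need the next assumption.

\begin{assumption}\label{ass:quadratic}
We have $\ell(\zeta,r)=\norm{G\zeta-Hr}_2^2$ for matrices $G$ and $H$. Moreover, $G$ has full column rank, or $\mathcal X$ and $\mathcal U$ are polyhedra.
\end{assumption}

Every positive semidefinite quadratic form in $(\zeta,r)$ can be written in this way, including the cost proposed in~\cite[Section~2.4]{Tracking}.

\begin{proposition}\label{prop:growth}
Under Assumptions~\ref{ass:contractive} and~\ref{ass:quadratic}, there is $\beta>0$ such that, for all $\zeta\in\cZ$ and all $r,r'$,
\[
g(\zeta,r)\ge\beta\dist(\zeta,\cZ_{\rm o}(r))^2,\qquad
\sqrt{g(\zeta,r')}\le\sqrt{g(\zeta,r)}+\norm{H(r'-r)}_2 .
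\]
\end{proposition}
\noindent\textit{Proof}:
For $\zo\in\cZ_{\rm o}(r)$, first-order optimality gives $g(\zeta,r)\ge\norm{G(\zeta-\zo)}_2^2$. Hence $\cZ_{\rm o}(r)=\{\zeta\in\cZ\mid G\zeta=G\zo\}$, and the first claim is immediate if $G$ has full column rank. In the polyhedral case it follows from Hoffman's bound~\cite{Hoffman}: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, and the constant does not depend on the right-hand side.

Next, let $\zo'\in\cZ_{\rm o}(r')$, $a=\sqrt{g(\zeta,r)}$, $b=\sqrt{g(\zo',r)}$ and $\nu=\norm{H(r'-r)}_2$. Then $\norm{G(\zeta-\zo')}_2\le a+b$, so that
\[
g(\zeta,r')=a^2-b^2-2(\zeta-\zo')^\top G^\top H(r'-r)\le a^2-b^2+2(a+b)\nu\le(a+\nu)^2 .
\]
This is the second claim.\qed

\medskip
\noindent\textit{Problem Statement}: Using one convex program per step, satisfy the constraints for all references, drive the error $e_t:=\dist(x_t,X_{\rm o}(r_t))$ to zero if the reference stops changing, or bound it if the reference keeps moving.

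\subsection{Tube MPC with an artificial invariant set}
For a horizon $N\ge1$, weights $Q,P\succ0$ and $\gamma\in[0,1)$, the controller of~\cite{Tracking} solves
\begin{equation}\label{eq:old}
\begin{aligned}
\min_{\zeta_0,\dots,\zeta_N,\zs}\ &\ell(\zs,r)+\sum_{k=0}^{N-1}\norm{\zeta_k-\zs}_Q^2+\norm{\zeta_N-\zs}_P^2\\
\text{s.t.}\quad&Fx\le y_0,\quad(\zeta_k,y_{k+1})\in\bS\ \ (0\le k<N),\\
&(\zeta_N,\gamma y_N+(1-\gamma)y_{\rm s})\in\bS,\quad\zs\in\cZ .
\end{aligned}
\end{equation}
We denote its set of feasible states by $\mathcal O$. A cost that favors small sets tends to remove the contraction margin of $\zs$. Without a margin, there may be no feasible direction in which $\zs$ improves.

\section{Tube MPC for reference tracking}\label{sec:scheme}
We therefore use two artificial sets. The cost $\ell$ is evaluated at $\zs$, while a nearby auxiliary set $\za$ carries the margin.

\subsection{Reference-tracking CCTMPC with an adaptive margin}
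Let $\omega>0$ satisfy $\norm{z}_P\le\omega\norm{z}_\infty$ for all $z$. Choose $Q$, $P$ and $\tau,\kappa>0$ such that
\begin{equation}\label{eq:design}
Q\preceq2(1-\gamma)P,\qquad
\tau\le\min\Big\{\frac12,\frac{\sigc}{8R}\Big\},\qquad
\kappa^2\ge\frac{2(2N+1)(1-\gamma)\omega^2}{\tau}.
\end{equation}
The first condition is weaker than $Q+\gamma^2P\preceq P$, because $1-\gamma^2<2(1-\gamma)$. Fix also a tolerance $\varepsilon\in[0,R]$. We use $\varepsilon=0$ for exact convergence and $\varepsilon>0$ for moving references.

For a radius $\rho\ge0$, the terminal set is
\[
\bT(\rho):=\left\{(\zeta_N,\za,\zs,\eta)\ \middle|\
\begin{aligned}
&(\zeta_N,\gamma y_N+(1-\gamma)y_{\rm a})\in\bS,\quad\za\in\cZ(2\tau\rho),\\
&\zs\in\cZ,\quad\max\{\varepsilon,\norm{\za-\zs}_\infty\}\le\eta\le\rho
\end{aligned}\right\}.
\]
With $\xi=(\zeta_0,\dots,\zeta_N,\za,\zs,\eta)$, the online problem is
\begin{equation}\label{eq:new}
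\begin{aligned}
\min_{\xi}\ &\ell(\zs,r)+\sum_{k=0}^{N-1}\norm{\zeta_k-\zs}_Q^2+\norm{\zeta_N-\zs}_P^2+\kappa^2\eta^2\\
\text{s.t.}\ \ &Fx\le y_0,\quad(\zeta_k,y_{k+1})\in\bS\ \ (0\le k<N),\quad(\zeta_N,\za,\zs,\eta)\in\bT(\rho).
\end{aligned}
\end{equation}
For $\rho=\varepsilon=0$, this is Problem~\eqref{eq:old}. If~\eqref{eq:new} is feasible, it has a minimizer, since its feasible sublevel sets are compact. Every minimizer satisfies
\begin{equation}\label{eq:eta}
\eta=\max\{\varepsilon,\norm{\za-\zs}_\infty\}\le R .
\end{equation}

\subsection{Terminal ingredients design}
The terminal law moves $\za$ towards $\zs$, with a slight deflection towards $\zc$. The deflection is small enough for the distance to $\zs$ to contract, and large enough to increase the margin when $\eta=\rho>0$.

\begin{proposition}\label{prop:terminal}
Let Assumption~\ref{ass:contractive} and~\eqref{eq:design} hold, and let $(\zeta_N,\za,\zs,\eta)\in\bT(\rho)$ with $\eta\le R$. Put $\theta=\eta/(2R)$ and
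\begin{align*}
\zeta_N^+&=\gamma\zeta_N+(1-\gamma)\za,&
\za^+&=(1-\tau)\za+\tau\big((1-\theta)\zs+\theta\zc\big),\\
\eta^+&=\max\{\varepsilon,(1-\tau/2)\eta\},&
\rho^+&=(1-\tau)\rho+2\tau\eta .
\end{align*}
Then $(\zeta_N,y_N^+)\in\bS$ and $(\zeta_N^+,\za^+,\zs,\eta^+)\in\bT(\rho^+)$.
\end{proposition}
\noindent\textit{Proof}:
The first inclusion is part of the definition of $\bT(\rho)$. By~\eqref{eq:mix} and $\sigc\ge8\tau R$, the point $\za^+$ has margin
\[
2\tau(1-\tau)\rho+\tau\theta\sigc\ \ge\ 2\tau(1-\tau)\rho+4\tau^2\eta=2\tau\rho^+ .
\]
Since $\theta\norm{\zc-\zs}_\infty\le\eta/2$, we have
\[
\norm{\za^+-\zs}_\infty\le(1-\tau/2)\eta,\qquad
\norm{\za^+-\za}_\infty\le\tfrac32\tau\eta\le2\tau\rho .
\]
The first bound and $\varepsilon\le\eta\le\rho$ give $\max\{\varepsilon,\norm{\za^+-\zs}_\infty\}\le\eta^+\le\eta\le\rho^+$. The second gives $y_{\rm a}^+\ge y_{\rm a}-2\tau\rho\mathbf 1$, so $(\za,y_{\rm a}^+)\in\bS$ by (S2). Finally,
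\[
\big(\zeta_N^+,\gamma y_N^++(1-\gamma)y_{\rm a}^+\big)=\gamma(\zeta_N,y_N^+)+(1-\gamma)(\za,y_{\rm a}^+)
\]
lies in $\bS$ by (S1).\qed

\subsection{Closed-Loop Control Law}
The controller starts from a radius $\rho_0\in(0,2R]$ with $\rho_0\ge\varepsilon$. At time $t$, it computes any minimizer $\xi_t$ of~\eqref{eq:new} for $(x_t,\rho_t,r_t)$. It writes $x_t=\sum_j\lambda_jV_jy_{0,t}$ with convex weights, applies the input $\sum_j\lambda_jU_ju_{0,t}$, and updates
\begin{equation}\label{eq:update}
\rho_{t+1}=(1-\tau)\rho_t+2\tau\eta_t .
\end{equation}
By~\eqref{eq:eta}, $\rho_t\in(0,2R]$ and $\rho_t\ge\varepsilon$ at all times. We call step $t$ \emph{free} if $\eta_t<\rho_t$, and we write $n(t_0,t)$ for the number of free steps in $\{t_0,\dots,t-1\}$.

The objective of~\eqref{eq:new} equals $\ell(\zs,r)+\norm{q(\xi)}_2^2$, where
\[
q(\xi):=\big(\norm{\zeta_0-\zs}_Q,\dots,\norm{\zeta_{N-1}-\zs}_Q,\ \norm{\zeta_N-\zs}_P,\ \kappa\eta\big)
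\]
has components $q_0,\dots,q_{N+1}$. Our Lyapunov function reweights these terms:
\begin{gather*}
\cL_t:=g(\zeta_{{\rm s},t},r_t)+\sum_{k=0}^{N+1}\pi_k\,q_k(\xi_t)^2,\\
\pi_k:=\frac{2k+1}{2k+2}\ \ (k<N),\qquad
\pi_N:=2-\gamma-\frac{1-\gamma}{2N+1},\qquad
\pi_{N+1}:=1+\frac\tau2 .
\end{gather*}
All weights lie in $[1/2,2]$. Thus $\cL_t$ is within a factor of two of $\mathcal C_t^*-\mathcal C_{\rm o}(r_t)$, where $\mathcal C_t^*$ is the optimal value of~\eqref{eq:new}. We also define
\[
c:=\min\Big\{\frac1{4N^2},\frac{1-\gamma}{2N+1},\frac\tau2\Big\},\qquad
K:=\sqrt{(2N+1)\omega^2+\kappa^2},
\]
and, under Assumption~\ref{ass:quadratic}, $\alpha:=c/(2+4K^2/\beta)$.

\begin{proposition}\label{prop:estimates}
Let Assumption~\ref{ass:contractive} and~\eqref{eq:design} hold, and let~\eqref{eq:new} be feasible at $t=0$. For all references and all uncertainty realizations, the following hold.

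$(a)$ Problem~\eqref{eq:new} is feasible at all times, and the state and input constraints are satisfied.

$(b)$ With $\nu_t:=\max\big\{0,\sqrt{g(\zeta_{{\rm s},t},r_{t+1})}-\sqrt{g(\zeta_{{\rm s},t},r_t)}\big\}$,
\[
\sqrt{\cL_{t+1}}\le\sqrt{\cL_t-c\norm{q(\xi_t)}_2^2}+\nu_t+\kappa\varepsilon .
\]

$(c)$ At a free step, $g(\zeta_{{\rm s},t},r_t)\le2K\dist(\zeta_{{\rm s},t},\cZ_{\rm o}(r_t))\norm{q(\xi_t)}_2$. Under Assumption~\ref{ass:quadratic}, such a step also satisfies $c\norm{q(\xi_t)}_2^2\ge\alpha\cL_t$.

$(d)$ For $t\ge t_0$, we have $n(t_0,t)\ge\frac14(t-t_0)-\frac1{3\tau}\ln(\rho_t/\rho_{t_0})$.
\end{proposition}
\noindent\textit{Proof}:
We omit the index $t$ on the components of $\xi_t$.

$(a)$ By (S3), the constraints hold at time $t$ and $Fx_{t+1}\le y_1$. By~\eqref{eq:eta} and Proposition~\ref{prop:terminal}, the point $\hat\xi:=(\zeta_1,\dots,\zeta_N,\zeta_N^+,\za^+,\zs,\eta^+)$ is feasible at time $t+1$. The reference does not enter the constraints.

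$(b)$ Let $\xi^*$ be a minimizer of an instance of~\eqref{eq:new}, and let $\tilde\xi$ be feasible for the same instance. The components of $q$ are convex and nonnegative on the feasible set. Hence the objective at $(1-\theta)\xi^*+\theta\tilde\xi$ is at most
\[
(1-\theta)\ell(\zs^*,r)+\theta\ell(\tilde\zeta_{\rm s},r)+\norm{(1-\theta)q(\xi^*)+\theta q(\tilde\xi)}_2^2,
\]
with equality at $\theta=0$. The derivative of this expression at $\theta=0$ is therefore nonnegative, that is,
\begin{equation}\label{eq:vi}
g(\zs^*,r)+2\norm{q(\xi^*)}_2^2\le g(\tilde\zeta_{\rm s},r)+2q(\xi^*)^\top q(\tilde\xi).
\end{equation}

We apply~\eqref{eq:vi} at time $t+1$ with $\tilde\xi=\hat\xi$. Write $q=q(\xi_t)$, $q'=q(\xi_{t+1})$ and $\hat q=q(\hat\xi)$. Then $\hat q_k=q_{k+1}$ for $k\le N-2$. Moreover, \eqref{eq:design} and $\eta\ge\varepsilon$ give
\[
\hat q_{N-1}^2\le2(1-\gamma)q_N^2,\qquad
\hat q_N\le\gamma q_N+(1-\gamma)\omega\eta,\qquad
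\hat q_{N+1}\le(1-\tfrac\tau2)(q_{N+1}+\kappa\varepsilon).
\]
Young's inequality now yields
\begin{align*}
2q_k'\hat q_k&\le(2-\pi_k)(q_k')^2+\tfrac{2k+2}{2k+3}\,\hat q_k^2\qquad(k<N),\\
2q_N'\hat q_N&\le(2-\pi_N)(q_N')^2+\gamma q_N^2+(2N+1)(1-\gamma)\omega^2\eta^2,\\
2q_{N+1}'\hat q_{N+1}&\le(2-\pi_{N+1})(q_{N+1}')^2+(1-\tfrac\tau2)(q_{N+1}+\kappa\varepsilon)^2 .
\end{align*}
The last term of the second line is at most $\frac\tau2q_{N+1}^2$ by~\eqref{eq:design}. Substituting into~\eqref{eq:vi}, we obtain
\[
\cL_{t+1}\le\Big(\sqrt{g(\zs,r_t)}+\nu_t\Big)^2+\sum_{k=0}^N\hat\pi_kq_k^2+(q_{N+1}+\kappa\varepsilon)^2,
\]
where $\hat\pi_k=\frac{2k}{2k+1}$ for $k<N$ and $\hat\pi_N=\gamma+2(1-\gamma)\frac{2N}{2N+1}$. The differences
\[
\pi_k-\hat\pi_k=\frac1{(2k+1)(2k+2)}\ \ (k<N),\qquad
\pi_N-\hat\pi_N=\frac{1-\gamma}{2N+1},\qquad
\pi_{N+1}-1=\frac\tau2
\]
are all at least $c$. The Euclidean triangle inequality gives the claim.

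$(c)$ Let $\zo$ be a point of $\cZ_{\rm o}(r_t)$ nearest to $\zs$, at distance $\delta$. In $\xi_t$, replace $\zs$ by $\zs+\theta(\zo-\zs)$ and $\eta$ by $\eta+\theta\delta$. Since $\eta<\rho_t$, the resulting point $\tilde\xi$ is feasible for small $\theta>0$. By convexity and $Q\preceq2P$,
\[
g(\tilde\zeta_{\rm s},r_t)\le(1-\theta)g(\zs,r_t),\qquad
q(\tilde\xi)\le q+\theta\delta\,(\sqrt2\omega,\dots,\sqrt2\omega,\omega,\kappa).
\]
The last vector has Euclidean norm $K$, so~\eqref{eq:vi} gives $g(\zs,r_t)\le2K\delta\norm q_2$. Under Assumption~\ref{ass:quadratic}, Proposition~\ref{prop:growth} gives $\delta^2\le g(\zs,r_t)/\beta$. Hence $g(\zs,r_t)\le4K^2\norm q_2^2/\beta$ and $\cL_t\le(2+4K^2/\beta)\norm q_2^2$.

$(d)$ By~\eqref{eq:update}, a free step multiplies the radius by at least $1-\tau$, and any other step multiplies it by $1+\tau$. Therefore
\[
\ln\frac{\rho_t}{\rho_{t_0}}\ge(t-t_0)\ln(1+\tau)-n(t_0,t)\ln\frac{1+\tau}{1-\tau}.
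\]
It remains to use $\ln(1+\tau)\ge\frac34\tau$ and $\ln\frac{1+\tau}{1-\tau}\le3\tau$, which hold for $\tau\le\frac12$.\qed

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:contractive} and~\eqref{eq:design} hold, with any $N\ge1$, any $\gamma\in[0,1)$ and any cost $\ell$ that is convex in $\zeta$. The following hold for all uncertainty realizations.

$(i)$ If $x_0$ is an interior point of $\mathcal O$, then~\eqref{eq:new} is feasible at $t=0$ for all sufficiently small $\rho_0>0$ and all $\varepsilon\in[0,\rho_0]$. Whenever~\eqref{eq:new} is feasible at $t=0$, it stays feasible and the constraints are satisfied, for every reference sequence.

$(ii)$ Let $\varepsilon=0$, let~\eqref{eq:new} be feasible at $t=0$, and let $r_t=r$ for $t\ge t_0$. Then $(\cL_t)_{t\ge t_0}$ is nonincreasing, decreases strictly while it is positive, and tends to zero. Moreover, $\mathcal C_t^*\to\mathcal C_{\rm o}(r)$, $e_t\to0$, and the distances of $\zeta_{0,t},\dots,\zeta_{N,t},\zeta_{{\rm a},t},\zeta_{{\rm s},t}$ to $\cZ_{\rm o}(r)$ tend to zero.

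$(iii)$ In the situation of $(ii)$, let Assumption~\ref{ass:quadratic} hold as well. Then, for $t\ge t_0$,
\[
\cL_t\le\exp\Big(-\frac\alpha4\,(t-t_0-T)\Big)\cL_{t_0},\qquad T:=\frac4{3\tau}\ln\frac{2R}{\rho_{t_0}},
\]
and $e_t\le C_e\sqrt{\cL_t}$ with $C_e:=\max_j\norm{V_j}_\infty\big(\sqrt{2/\lambda_{\min}(Q)}+1/\sqrt\beta\big)$.
\end{theorem}
\noindent\textit{Proof}:
$(i)$ Pick $x_{\rm c}\in X(y_{\rm c})$. Since $x_0$ is interior, $x_0=(1-\theta)x'+\theta x_{\rm c}$ for some $x'\in\mathcal O$ and $\theta\in(0,1)$. At $x_{\rm c}$, setting all variables equal to $\zc$ is feasible for~\eqref{eq:old}. Combine this point with a feasible point at $x'$, using the weights $\theta$ and $1-\theta$. The result is feasible for~\eqref{eq:old} at $x_0$, and $\zs\in\cZ(\theta\sigc)$ by~\eqref{eq:mix}. With $\za=\zs$ and $\eta=\varepsilon$, it is feasible for~\eqref{eq:new} whenever $2\tau\rho_0\le\theta\sigc$. The second statement is Proposition~\ref{prop:estimates}$(a)$.

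$(ii)$ Proposition~\ref{prop:estimates}$(b)$ gives $\cL_{t+1}\le\cL_t-c\norm{q(\xi_t)}_2^2$ for $t\ge t_0$. If $q(\xi_t)=0$, then $\eta_t=0<\rho_t$. The step is then free, and $(c)$ gives $\cL_t=0$. This proves strict descent.

Summing the descent inequality shows that $q(\xi_t)\to0$. By $(d)$ and $\rho_t\le2R$, there are infinitely many free steps. Along them, $(c)$ gives $g(\zeta_{{\rm s},t},r)\le2KR\norm{q(\xi_t)}_2\to0$. Since $\cL_t$ is monotone, it tends to zero, and so does $\mathcal C^*_t-\mathcal C_{\rm o}(r)$. Continuity of $g(\cdot,r)$ on the compact set $\cZ$ yields $\dist(\zeta_{{\rm s},t},\cZ_{\rm o}(r))\to0$. The other parameters follow because $q(\xi_t)\to0$.

Finally, for each $\zo\in\cZ_{\rm o}(r_t)$, the point $\sum_j\lambda_jV_jy_{\rm o}$ lies in $X_{\rm o}(r_t)$. Comparing it with $x_t=\sum_j\lambda_jV_jy_{0,t}$ gives
\begin{equation}\label{eq:error}
e_t\le\max_j\norm{V_j}_\infty\dist(\zeta_{0,t},\cZ_{\rm o}(r_t)),
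\end{equation}
and thus $e_t\to0$.

$(iii)$ By $(b)$ and $(c)$, we have $\cL_t\le(1-\alpha)^{n(t_0,t)}\cL_{t_0}$. By $(d)$, $n(t_0,t)\ge(t-t_0-T)/4$. The bound on $e_t$ follows from~\eqref{eq:error}, $q_0(\xi_t)^2\le2\cL_t$ and $\beta\dist(\zeta_{{\rm s},t},\cZ_{\rm o}(r_t))^2\le\cL_t$. These three inequalities hold for all $\varepsilon$ and all references.\qed

\medskip
The rate $\alpha$ does not depend on the state or the reference. The delay $T$, however, can be long if the radius has become small during a long period of constant reference. A positive tolerance keeps $\rho_t\ge\varepsilon$ and so limits this delay.

\begin{corollary}\label{cor:moving}
Let Assumptions~\ref{ass:contractive} and~\ref{ass:quadratic} and~\eqref{eq:design} hold, let $\varepsilon\in(0,R]$, and let~\eqref{eq:new} be feasible at $t=0$. If $\limsup_{t\to\infty}\norm{H(r_{t+1}-r_t)}_2\le\nu<\infty$, then
\[
\limsup_{t\to\infty}e_t\le C\,(\nu+\varepsilon)\ln\Big(2+\frac\nu\varepsilon\Big).
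\]
The constant $C$ is independent of $\nu$, $\varepsilon$, $x_0$, $\rho_0$, the reference and the uncertainty realization.
\end{corollary}
\noindent\textit{Proof}:
Put $a_t=\sqrt{\cL_t}$ and $b=(1+\kappa)(\nu+\varepsilon)$. By Proposition~\ref{prop:growth}, there is $t_0$ such that $\nu_t+\kappa\varepsilon\le b$ for $t\ge t_0$. For these $t$, Proposition~\ref{prop:estimates} gives $a_{t+1}\le a_t+b$, and $a_{t+1}\le\mathrm e^{-\alpha/2}a_t+b$ at free steps. Hence
\[
a_t\le\mathrm e^{-\alpha n(t_0,t)/2}a_{t_0}+b\sum_{j=t_0+1}^t\mathrm e^{-\alpha n(j,t)/2}.
\]
Since $\rho_j\ge\varepsilon$, part $(d)$ gives $n(j,t)\ge\max\{0,(t-j-T_t)/4\}$, where $T_t=\frac4{3\tau}\ln(\rho_t/\varepsilon)$ is nonnegative and bounded in $t$. The first term thus tends to zero, and the sum is at most $1+T_t+8/\alpha$. The upper limits $\bar a$ of $a_t$ and $\bar\rho$ of $\rho_t$ therefore satisfy
\[
\bar a\le b\Big(1+\frac8\alpha+\frac4{3\tau}\ln\frac{\bar\rho}\varepsilon\Big)<\infty .
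\]
Moreover, \eqref{eq:update} and $\kappa\eta_t\le a_t$ give $\varepsilon\le\bar\rho\le2\bar a/\kappa$. So $z:=2\bar a/(\kappa\varepsilon)\ge1$ satisfies $z\le M(1+\ln z)$, where
\[
M:=C_1\Big(1+\frac\nu\varepsilon\Big),\qquad C_1:=\frac{2(1+\kappa)}\kappa\max\Big\{1+\frac8\alpha,\frac4{3\tau}\Big\}.
\]
Concavity of the logarithm gives $1+\ln z\le z/(2M)+\ln(2M)$, and hence $z\le2M\ln(2M)$. Thus $\bar a\le\kappa C_1(\nu+\varepsilon)\ln\big(2C_1(1+\nu/\varepsilon)\big)$. The claim follows from $e_t\le C_ea_t$.\qed

\medskip
In particular, the asymptotic error is $O(\varepsilon)$ for eventually constant references. If a bound $\nu\in(0,R]$ is known and the choice $\varepsilon=\nu$ is initially feasible, the asymptotic error is $O(\nu)$.

\section{Examples}\label{sec:examples}
Both examples are scalar and are solved exactly. We take $F=[1\ \ {-1}]^\top$, so that $X(y)=[\bar x-h,\bar x+h]$ with $h\ge0$. The vertex $\bar x\pm h$ has the input $\bar u\mp f$, and we use $(\bar x,h,\bar u,f)$ as linear coordinates for $\zeta$.

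\subsection{An integrator with uncertain gain}
Given $\gamma\in[0,1)$, choose $\varphi\in(\gamma,1)$ and consider
\begin{equation}\label{eq:integrator}
x^+=x+Bu+w,\qquad|B-1|\le\varphi,\quad|w|\le1-\varphi,\quad\mathcal X=\mathcal U=[-2,2],
\end{equation}
with the strictly convex cost $\ell=h^2+f^2+\bar u^2+(\bar x-r)^2$. The point $(0,2,0,2)$ has margin $1-\varphi$. Hence $\mathcal O=[-2,2]$, and both our assumptions and those of~\cite{Tracking} hold.

\begin{proposition}\label{prop:stall}
Let $N\ge1$ and $Q,P\succ0$ be arbitrary, and put $\bar r=\varphi^N(\varphi-\gamma)/(1-\gamma)$. Apply the controller based on~\eqref{eq:old} to~\eqref{eq:integrator} with $x_0=1$, $r_t=-\bar r$ and $B_t=w_t=1-\varphi$. Then $x_t=1$ and $e_t=\bar r>0$ for all $t$.
\end{proposition}
\noindent\textit{Proof}:
A vertex $x$ with input $u$ is mapped robustly into $X(y^+)$ if and only if
\begin{equation}\label{eq:vertex}
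|x+u-\bar x^+|+\varphi|u|+1-\varphi\le h^+ .
\end{equation}
The first two terms add up to at least $\varphi|x-\bar x^+|$. Taking the vertex farther from $\bar x^+$, we find that every element of $\bS$ satisfies
\begin{equation}\label{eq:width}
h^+-1\ge\varphi(h-1)+\varphi|\bar x-\bar x^+| .
\end{equation}
On $\cZ$, \eqref{eq:width} gives $h\ge1$, and~\eqref{eq:vertex} gives $\bar u-f\le-1$ and $\bar u+f\ge1$, so $f\ge1$. Since $0<\bar r\le\varphi$, the point $(-\bar r,1,0,1)$ lies in $\cZ$ and is the unique optimum.

Now take any feasible point of~\eqref{eq:old} at $x=1$. The initial constraint gives $h_0-1\ge-\bar x_0$. By induction with~\eqref{eq:width}, $h_k-1\ge-\varphi^k\bar x_k$ for $k\le N$. Applying~\eqref{eq:width} to the terminal constraint yields
\[
h_{\rm s}-1\ge\frac{\varphi-\gamma}{1-\gamma}(h_N-1)+\varphi|\bar x_N-\bar x_{\rm s}|
\ge-\bar r\bar x_N+\bar r(\bar x_N-\bar x_{\rm s})=-\bar r\bar x_{\rm s}.
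\]
Consequently,
\[
\ell(\zs,-\bar r)-2-\bar r^2=(h_{\rm s}-1)^2+2(h_{\rm s}-1+\bar r\bar x_{\rm s})+(f_{\rm s}^2-1)+\bar u_{\rm s}^2+\bar x_{\rm s}^2\ge0,
\]
with equality only at $\zs=(0,1,0,1)$. Setting all variables equal to this point is feasible and has no tracking cost, so it is the unique minimizer of~\eqref{eq:old}. The applied input is $-1$, and the next state is again $1$.\qed

\medskip
This contradicts~\cite[Corollary~1(ii)]{Tracking}, even though no state or input constraint is active. Theorem~1 and Corollary~1(i) of that paper are unaffected. The result of~\cite{Periodic} does not apply here, because no interval contracts at a rate $\gamma<\varphi$. By Theorem~\ref{thm:main}, the controller based on~\eqref{eq:new} converges exponentially with the same $N$ and $\gamma$.

\subsection{An unstable system with input saturation}
Consider
\begin{equation}\label{eq:unstable}
x^+=2x+u+w,\qquad|w|\le1,\quad\mathcal X=[-2,2],\quad\mathcal U=[-3,3],
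\end{equation}
with $\ell=h^2+f^2+(\bar x+\bar u)^2+(\bar x-r)^2$ and references $r\in[-1,1]$. An interval with admissible vertices and inputs has margin $\sigma$ if and only if
\[
|\bar x+\bar u|+|2h-f|+1\le h-\sigma .
\]
Hence $(0,2-\sigma,0,3)\in\cZ(\sigma)$ for $\sigma\in[0,\frac12]$, and both assumptions hold with $\sigc=\frac12$. On $\cZ$ we have $h\ge1$ and $f\ge h+1$. The optimum is therefore $(r,1,-r,2)$, and $X_{\rm o}(r)=[r-1,r+1]$.

In the next statement, a \emph{controller} is any deterministic causal map from past and present states and references to inputs that satisfies the constraints for all disturbances.

\begin{proposition}\label{prop:limits}
The following hold for~\eqref{eq:unstable}.

$(i)$ No controller of the form $u_t=\mu(x_t,r_t)$ achieves $e_t\to0$ from $x_0=1$ for all disturbances and all references with at most one jump.

$(ii)$ Let~\eqref{eq:design} hold, $\varepsilon=0$, $\rho_0\in(0,2R]$ and $r_t=0$. Then~\eqref{eq:new} is feasible at $x_0=2-2\tau\rho_0$, with $\cL_0$ bounded independently of $\rho_0$. From this state and with $w_t=1$, every controller has $e_t\ge\frac12$ for $t\le\log_2\frac1{4\tau\rho_0}$.

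$(iii)$ Let $0<\varepsilon\le\nu$ and $\nu\log_2(\nu/\varepsilon)\le2$. Suppose that, from a given initial state, a controller achieves $\limsup_te_t\le\varepsilon$ for all disturbances and all eventually constant references. Then some disturbance and some reference with $|r_{t+1}-r_t|\le\nu$ give
\[
\limsup_{t\to\infty}e_t\ge\nu\big(\log_2(\nu/\varepsilon)-3\big).
\]
\end{proposition}
\noindent\textit{Proof}:
Let $s_t=2x_t+u_t$. Robust constraint satisfaction forces $|s_t|\le1$. Also, if $w_t=1$, then $u_t\ge-3$ gives
\begin{equation}\label{eq:doubling}
2-x_{t+1}\le2(2-x_t).
\end{equation}

$(i)$ Take $r_0=1$, so that $s_0=2+\mu(1,1)$. If $s_0=1$, choose $w_t=1$ for all $t$ and $r_t=0$ for $t\ge1$. By~\eqref{eq:doubling}, $x_t=2$ and $e_t=1$ for all $t\ge1$.

If $s_0<1$, keep $r_t=1$. When $x_t\ne1$ and $s_t\ge0$, choose $w_t=1-s_t$, which gives $x_{t+1}=1$. Otherwise choose $w_t=-1$, which gives $e_{t+1}=1-s_t\ge\min\{1-s_0,1\}$. The second case occurs at least every other step, so $e_t$ does not tend to zero.

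$(ii)$ By~\eqref{eq:design}, $\sigma:=2\tau\rho_0\le\sigc/2$. Setting all set parameters to $(0,2-\sigma,0,3)$ and $\eta=0$ is feasible, so $\cL_0\le2\max_{\zeta\in\cZ}g(\zeta,0)$. By~\eqref{eq:doubling}, $x_t\ge2-2^t\sigma\ge\frac32$ for the stated times.

$(iii)$ Hold $r_t=1$, and choose $w_t=-1$ as long as $s_t<1-2\varepsilon$. During this phase $e_{t+1}>2\varepsilon$, so by hypothesis it ends at some time $t$. Choose $w_t=1$ and $r_{t+1}=1$, which gives $x_{t+1}\ge2-2\varepsilon$. Keep $w=1$, and lower the reference by $\nu$ in each of the next $j=\lfloor\log_2(\nu/\varepsilon)\rfloor$ steps. It stays in $[-1,1]$ because $j\nu\le2$.

By~\eqref{eq:doubling}, the state is then at least $2-2^{j+1}\varepsilon\ge2-2\nu$, while the upper end of the optimal interval is $2-j\nu$. The error is thus at least $(j-2)\nu$. Return the reference to $1$ at the same speed, and repeat. Every waiting phase is finite, since an infinite one would belong to an eventually constant reference.\qed

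\medskip
Part $(i)$ shows that no time-invariant, memoryless modification of~\eqref{eq:old} can deliver the convergence in Theorem~\ref{thm:main}$(ii)$. Part $(ii)$ shows that the logarithmic dependence of the delay $T$ on the radius cannot be improved. Part $(iii)$ shows that, for large $\nu/\varepsilon$ in the stated range, the trade-off in Corollary~\ref{cor:moving} is optimal up to constant factors.

\subsection{Computational aspects}
Compared with~\eqref{eq:old}, Problem~\eqref{eq:new} has $m+vn_u+1$ more variables, one more copy of the constraints defining $\bS$, and $2(m+vn_u)+2$ further linear inequalities. This is about the size of one extra prediction step. For a quadratic cost and polyhedral constraints it is a convex quadratic program, and $\sigc$ and $R$ can be computed offline by linear programming. The point $\zc$ and the constant $\beta$ are needed only in the analysis. The bounds on $\tau$, $\kappa$ and $\alpha$ come from worst-case estimates and may be conservative. We have not evaluated them numerically.

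\section{Conclusions}\label{sec:conclusions}
Terminal descent alone does not make tracking CCTMPC converge to the optimal RCI set. When the RCI parameters are bounded and one polytope is strictly contractive, an auxiliary invariant set and a scalar margin update restore convergence for every horizon and every convex cost. Under Assumption~\ref{ass:quadratic}, Theorem~\ref{thm:main} gives an exponential rate and Corollary~\ref{cor:moving} bounds the error for moving references. Proposition~\ref{prop:limits} shows that the controller memory and the logarithmic terms in these results are unavoidable in general.

\end{document}
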